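# How Many Shortcuts Are Negligible? Edge Betweenness in Growing Trees with Random Shortcuts

Claude

*Autonomous unpublished manuscript*

## Summary

Fekete calculated the mean betweenness of an edge of a growing tree, given the in-degree of its younger end. I determine how many uniformly random shortcuts this formula tolerates. The attachment parameter $\alpha\in[0,1)$ and the in-degree are fixed, and the number of vertices $N$ tends to infinity.

The formula breaks down in the window of $k=N^{\kappa}e^{\theta\sigma\sqrt{\ln N}}$ shortcuts, with explicit constants $\kappa<1$ and $\sigma$. For the Barabási–Albert tree $\kappa\approx0.7215$. In this window the number of shortcuts on the shortest path between two random vertices converges in law to the number of eigenvalues above $-\theta$ of a $2\times2$ Gaussian unitary (GUE) matrix. From this I derive the exact limit of the conditional mean betweenness for $k\le N^{\kappa+\eta}$, where $\eta>0$ is a small constant. For $k=o(N/\ln N)$ I also find the expected share of uniform traffic that capacities calculated from the tree can carry along shortest paths.

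## 1 Introduction

The betweenness of a link counts the shortest paths that cross it, so it indicates how much capacity the link needs. In a tree it depends only on the sizes of the two parts that the link separates. Fekete [1, Chapter 4] used this fact to calculate the mean betweenness of a link from one local quantity, the in-degree of its younger end. He motivated the model by real networks that are trees apart from a negligible number of shortcuts, but did not specify that number.

One might expect any $k=o(N)$ to be negligible. The cluster below a typical edge has bounded size, so it contains no end of a shortcut. The edge then remains a bridge and keeps its betweenness. This argument preserves the limiting *distribution* of betweenness, but it says nothing about the *mean*, on which capacity allocation is based.

I show that the mean changes when the density of shortcuts is still polynomially small. Write $k=N^\kappa e^{\theta_N\sigma\sqrt{\ln N}}$ for the number of uniformly random shortcuts, and let $\theta_N\to\theta\in[-\infty,\infty]$. There are three results.

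1. For $k\le N^{\kappa+\eta}$, a typical shortest path contains 0, 1 or 2 shortcuts. The limiting probabilities are given by the spectrum of a $2\times2$ GUE matrix (Theorem 1).
2. In the same range, and for each fixed in-degree, the tree formula holds in the limit if and only if $\theta=-\infty$. Otherwise it acquires an explicit positive term (Theorem 2).
3. For $k=o(N/\ln N)$, capacities equal to the tree betweenness carry an expected share of the shortest-path traffic that falls from 1 to 0 across the window (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the model. Shortest paths are analyzed in Section 4, and betweenness and performance in Section 5. Section 6 concludes. The estimates that concern the tree alone are proved in the Appendix.

## 2 Preliminary results

### 2.1 Earlier results regarding betweenness

Szabó, Alava and Kertész [3] found the load exponent of scale-free trees by a mean field argument, and Bollobás and Riordan [4] proved it. Betweenness in random recursive trees has recently been studied as a centrality measure in [5].

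Fekete, Vattay and Kocarev [1, 2] solved a master equation for cluster size and in-degree. For the betweenness $\Lambda$ divided by $N$, and in-degree $q$, they obtained

$$
\mathbb E_\infty[\Lambda\mid q]=(1-\alpha)\frac{(q+1/\alpha)_{1/\alpha}}{(1/\alpha-1)_{1/\alpha}}-1+\alpha ,\tag{1}
$$

where $(x)_\gamma=\Gamma(x+\gamma)/\Gamma(x)$. At $\alpha=0$ the value is $2^{q+1}-1$. All of these results concern exact trees.

### 2.2 Earlier results regarding shortcuts

Ghim et al. [6] reported that the load exponent leaves its tree value as loops are added. Barbour and Reinert [7] determined typical distances on a ring with random shortcuts. Growing trees with uniformly random extra edges were studied by Crane and Xu [8] and by Devroye, Lugosi and Maitra [9], with the aim of finding the root. Typical distances are also known for preferential attachment graphs in which the number of independent cycles is proportional to $N$ [10, 11]. Counting paths by their first moment, as I do below, is standard in that literature.

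I know of no published result that locates the breakdown of (1) or describes its critical window.

### 2.3 Results used in the proofs

The first is a theorem of Sénizergues [12, Theorems 1 and 5, Proposition 3]. Let $X_n(h)$ be the number of vertices at depth $h$ in the $n$-vertex tree of Section 3, and let $\mu=1-\alpha$. Almost surely, uniformly for $\zeta$ in a compact subset of $(0,1)$,

$$
\ln X_n(\lfloor\mu\zeta\ln n\rfloor)=(\alpha+\mu\zeta-\mu\zeta\ln\zeta)\ln n-\tfrac12\ln\ln n+O(1).\tag{2}
$$

The second concerns independent standard Brownian motions $W_1,W_2$. Put

$$
\lambda_1=\max_{0\le u\le1}\,[W_1(u)+W_2(1-u)],\qquad \lambda_2=W_1(1)+W_2(1)-\lambda_1 .
$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $(\lambda_1,\lambda_2)$ has the $2\times2$ GUE eigenvalue density

$$
(\lambda_1-\lambda_2)^2\varphi(\lambda_1)\varphi(\lambda_2),\qquad\lambda_1>\lambda_2 .\tag{3}
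$$

This is the smallest case of the known relation between Brownian last passage and the GUE [13, 14, 15]. To check it, let $W_3(u)=W_2(1)-W_2(1-u)$ and $W_\pm=(W_1\pm W_3)/\sqrt2$, which are independent Brownian motions. Then $\lambda_1+\lambda_2=\sqrt2\,W_+(1)$ and $\lambda_1-\lambda_2=\sqrt2\,(2\max W_--W_-(1))$. The last bracket is distributed as the length of a standard three-dimensional normal vector [16].

## 3 The network model

### 3.1 Trees with shortcuts

Fix $\alpha\in[0,1)$, and put $\mu=1-\alpha$ and $f_q=\mu+\alpha q$. The tree $T$ on $\{1,\dots,N\}$ grows from the root $1$. Vertex $n+1$ becomes a child of $v\le n$ with probability $f_{q_v}/(n-\alpha)$, where the in-degree $q_v$ is the current number of children of $v$. This is the model of [1]. The value $\alpha=1/2$ gives the Barabási–Albert tree, and $\alpha=0$ gives uniform attachment.

Let $U_1,\dots,U_{2k},x,y$ be independent uniform vertices, independent of $T$. The network $G$ is obtained by adding the *shortcuts* $U_{2i-1}U_{2i}$. Every edge has length one. In-degrees always refer to $T$.

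The betweenness $L_e$ is the sum, over unordered pairs of vertices, of the fraction of their shortest paths in $G$ that use $e$. Let $e_v$ join $v$ to its parent. The quantity of interest is the ensemble average

$$
\mathbb E_{N,k}[\Lambda\mid q]=\frac{\mathbb E\sum_{v\ge2:\,q_v=q}L_{e_v}/N}{\mathbb E\,\#\{v\ge2:q_v=q\}} .
$$

Without shortcuts it converges to (1).

### 3.2 The control parameter

Write $\rho(s)=\alpha+\mu s$, and let $z\in(0,1)$ be the unique solution of

$$
\alpha+\mu z+\mu\ln z=0 .\tag{4}
$$

Define

$$
\nu=-\ln z,\quad\rho=\rho(z)=\mu\nu,\quad\kappa=2-2\rho,\quad\Delta=\frac{2z}{1+z},\quad\sigma=\nu\sqrt{\mu\Delta}.\tag{5}
$$

Equation (4) gives $\rho=\nu/(\nu+1-e^{-\nu})$. Hence $1/2<\rho<1$ and $0<\kappa<1$.

With $\ell=\ln N$, the control parameter is

$$
\theta_N=\frac{\beta}{\sigma\sqrt\ell},\qquad\text{where }\beta=\ln\frac{k}{N^\kappa}.\tag{6}
$$

I assume throughout that $k\ge1$ and $\theta_N\to\theta\in[-\infty,\infty]$. With $\beta_+=\max(\beta,0)$, let

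$$
t_*=\frac{2z\ell+\beta_+/\rho}{1+z},\qquad D=2\mu\ell-\frac{2\beta_+}{\nu}.
$$

The definition of $t_*$ is equivalent to

$$
\mu z(2\ell-t_*)=\mu t_*-\beta_+/\nu .\tag{7}
$$

Except in Section 5.3, I assume $k\le N^{\kappa+\eta}$. The constant $\eta=\eta(\alpha)>0$ is so small that $k\le N^{1-2\delta}$ and $t_*\le(1-2\delta)\ell$ for some $\delta>0$. One further condition on $\eta$ appears in (14).

The in-degree $q$ is fixed, and the positive constants $c,C$ may depend on $\alpha$ and $q$. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(\exp(-\ell^c))$.

### 3.3 Clusters and ancestral lines

The *cluster* $T_w$ consists of $w$ and its descendants. It has two standard properties.

- **(C1)** It evolves as a Markov chain of its own, independently of the tree on $\{1,\dots,w\}$.
- **(C2)** Given its vertex set and all the other edges of $T$, it is a relabelled copy of the model with $|T_w|$ vertices.

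Property (C2) holds because the probability of a given increasing tree is proportional to $\prod_v f_0f_1\cdots f_{q_v-1}$.

Let $Z_w(s)=\sum_{u\in T_w}s^{d_T(w,u)}$. When vertex $n+1$ arrives, the conditional mean increment of $Z_w(s)$ is

$$
\frac1{n-\alpha}\sum_{u\in T_w}f_{q_u}s^{d_T(w,u)+1}=\frac{\rho(s)Z_w(s)-\alpha}{n-\alpha}.\tag{8}
$$

A *leg* $(w,u)$ is the tree path from $w$ down to $u\in T_w$. Its *weight* is

$$
\omega(w,u)=z^{d_T(w,u)}(w/N)^\rho .
$$

**Lemma 1.** *W.v.h.p. the following hold for all $w$ and all $a>0$.*

*(a) $|T_w|\le\ell^2N/w$ and $d_T(1,w)\le6\ln w+\sqrt\ell$.*

*(b) $\sum_u\omega(w,u)\le\ell^2\min\{1,(w|T_w|/N)^\rho\}$.*

*(c) The legs from $w$ whose length differs from $\mu z\ln(N/w)$ by at least $a$ have total weight at most $2\ell^2\exp\bigl(-ca^2/(a+\ln(N/w))\bigr)$.*

*In addition:*

*(d) In the tree with $n$ vertices, $\mathbb P(Z_1(z)\le\varepsilon n^\rho)\le C\varepsilon^c$ for all $\varepsilon>0$.*

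I count a vertex among its own ancestors. For $0\le t\le\ell$, let $S_x(t)$ be the number of ancestors of $x$ with label at most $e^t$, and put

$$
R_x(t)=S_x(t)-\mu t .
$$

Let $x(t)$ be the oldest ancestor of $x$ with label above $e^t$. Its depth is $S_x(t)$. The same notation is used for $y$, and $x\wedge y$ denotes the youngest common ancestor.

**Lemma 2.**

*(a) W.v.h.p. $|R_x|,|R_y|\le\ell^{0.6}$ on $[0,\ell]$. Also $\mathbb P(x\wedge y\ge n)\le C/n$.*

*(b) The processes $R_x(u\ell)/\sqrt{\mu\ell}$ and $R_y(u\ell)/\sqrt{\mu\ell}$, $0\le u\le1$, converge jointly in law, in the uniform norm, to independent Brownian motions.*

*(c) For deterministic $t\in[0,(1-\delta)\ell]$, w.v.h.p. $x(t)$ exists, $\ln x(t)=t+O(\ell^{0.1})$ and $\ln|T_{x(t)}|=\ell-t+O(\ell^{0.1})$. Given its size, $T_{x(t)}$ is a copy of the model.*

*(d) W.v.h.p. no ancestor of $x$ or $y$ with label at most $N^{1-\delta}$ has in-degree $q$.*

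Put $D_0=S_x(\ell)+S_y(\ell)$. By (a), $D_0-d_T(x,y)$ is nonnegative and bounded in probability, and $D_0=2\mu\ell+O(\ell^{0.6})$ w.v.h.p.

Let $m=\lceil\ell^{0.9}\rceil$. I call a leg $(w,u)$ *regular* if it satisfies three conditions.

- **(R1)** Its length differs from $\mu z\ln(N/w)$ by at most $\ell^{0.9}$.
- **(R2)** None of its vertices at distance more than $m$ from $u$ has in-degree $q$.
- **(R3)** If it contains a vertex $r$ at distance $m$ from $u$, then $|\mu z\ln(N/r)-m|\le\ell^{0.85}$ and $|T_r|\ge(N/r)\exp(-\ell^{0.85})$.

**Lemma 3.** *Let $I_w$ be the total weight of the irregular legs from $w$. W.v.h.p.*

$$
\sum_{w\text{ ancestor of }x\text{ or }y}I_w+\sum_ww^{-2\rho}I_w\le\exp(-\ell^{0.7}).
$$

## 4 Shortest paths between a random pair

Suppose that a path climbs from $x$ to $x(t_1)$, descends to a shortcut, crosses it, climbs to $y(t_2)$ and descends to $y$. It avoids about $S_x(t_1)+S_y(t_2)$ edges of the tree path. It will turn out that only the sum $t_1+t_2\approx t_*$ is prescribed, so the path can choose the split that makes the best use of the fluctuations $R_x$ and $R_y$. With two shortcuts, each of $x$ and $y$ can reach the root by a shortcut of its own.

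I will show that the savings with 0, 1 and 2 shortcuts are governed by

$$
M_0=0,\qquad M_1=\frac\beta\nu+\sup_{0\le t\le t_*}[R_x(t)+R_y(t_*-t)],\qquad M_2=\frac{2\beta}\nu+R_x(t_*)+R_y(t_*).\tag{9}
$$

### 4.1 Construction of short paths

Let $A,A'$ be vertex sets determined by $(T,x,y)$. Given $(T,x,y)$, the probability that no shortcut joins them is at most

$$
\exp(-k|A||A'|/N^2),\qquad\text{where }k/N^2=e^{\beta-2\rho\ell}.\tag{10}
$$

I need a rough bound that holds w.v.h.p., and a precise bound that holds in probability.

**Lemma 4.** *W.v.h.p. $d_G(x,y)\le D+O(\ell^{0.6})$.*

*Proof.* If $\beta\le0$, the tree path suffices. Let $\beta>0$ and $t=t_*-\ell^{0.6}$, and let $w$ be either $x(t)$ or the root.

By Lemmas 1(d) and 2(c), w.v.h.p. the legs from $w$ have total weight at least $\exp(-C\ell^{0.1})$. By Lemma 1(c), at least half of this weight belongs to legs whose length is within $\ell^{0.57}$ of $\mu z\ln(N/w)$. Each such leg has weight at most $(w/N)^{\rho(1+z)}\exp(\nu\ell^{0.57})$, which bounds their number from below.

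Let $A$ and $A'$ be the sets of lower ends of these legs for the two choices of $w$. Then

$$
\ln\frac{k|A||A'|}{N^2}\ge\beta-2\rho\ell+\rho(1+z)(2\ell-t)-O(\ell^{0.57})=\rho(1+z)\ell^{0.6}-O(\ell^{0.57}).
$$

By (10) and (7), w.v.h.p.

$$
d_G(x,1)\le\mu(\ell-t_*)+\mu z(2\ell-t_*)+O(\ell^{0.6})=D/2+O(\ell^{0.6}).
$$

The same holds for $y$. ∎

**Lemma 5.** *$d_T(x,y)-d_G(x,y)\ge\max(M_0,M_1,M_2)-o_{\mathbb P}(\sqrt\ell)$.*

*Proof.* If $\theta=-\infty$, the maximum is $0$ with probability tending to one. Otherwise $\beta_+-\beta=O(\sqrt\ell)$. Take deterministic $t_1,t_2\ge0$ with $t_1+t_2=t_*$, and put

$$
h_i=\Bigl\lceil\mu z(\ell-t_i)+\frac{\beta_+-\beta}{2\nu}+\ell^{1/4}\Bigr\rceil .
$$

For $h=\mu\zeta\ln n$, the leading term of (2) equals

$$
\rho\ln n+\nu h-\mu\,[z-\zeta+\zeta\ln(\zeta/z)]\ln n .
$$

The last term is $O(1)$ when $h=\mu z\ln n+O(\sqrt{\ln n})$.

Let $A$ be level $h_1$ of $T_{x(t_1)}$ and let $A'$ be level $h_2$ of $T_{y(t_2)}$. By Lemma 2(c), (2) and (7), with probability tending to one

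$$
\ln\frac{k|A||A'|}{N^2}\ge\beta-\rho t_*+\nu(h_1+h_2)-O(\ell^{0.1})\ge2\nu\ell^{1/4}-O(\ell^{0.1}).
$$

So, with probability tending to one, a shortcut joins $A$ to $A'$ and

$$
d_G(x(t_1),y(t_2))\le h_1+h_2+1=\mu t_*-\beta/\nu+O(\ell^{1/4}).\tag{11}
$$

Adding the tree paths to $x$ and $y$ gives

$$
d_G(x,y)\le D_0-\beta/\nu-R_x(t_1)-R_y(t_2)+O(\ell^{1/4}).
$$

Apply this with $t_1/t_*$ in a fixed finite grid, and then refine the grid. By Lemma 2(b), this proves the bound with $M_1$.

For $M_2$, use the walk through $x,\ x(t_*),\ y(0),\ 1,\ x(0),\ y(t_*),\ y$ and apply (11) twice. The vertices $x(0)$ and $y(0)$ are children of the root. ∎

### 4.2 The weight of a route

A *route* $\pi$ with $j\ge1$ shortcuts is a sequence of vertices $u_1,\dots,u_{2j}$. Its *segments* are the tree paths

$$
[x,u_1],\ [u_2,u_3],\ \dots,\ [u_{2j},y].
$$

Its length $|\pi|$ is $j$ plus the total length of the segments. It is *present* if $j$ distinct shortcuts join the pairs $u_{2i-1},u_{2i}$. Every shortest path that uses a shortcut is a present route with vertex-disjoint segments.

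Give $\pi$ the weight $\operatorname{wt}(\pi)=(2k/N^2)^jz^{|\pi|}$. A route is present with probability at most $(2k/N^2)^j$. Hence, for a family $\mathcal F$ and a number $d$ determined by $(T,x,y)$,

$$
\mathbb P(\text{some }\pi\in\mathcal F\text{ with }|\pi|\le d\text{ is present}\mid T,x,y)\le z^{-d}\sum_{\pi\in\mathcal F}\operatorname{wt}(\pi).\tag{12}
$$

The *top* of a segment is its oldest vertex. The route has $2j$ legs, one leading to each $u_i$ from the top of its segment. The tops of the first and last segments are ancestors of $x$ and $y$; write them as $e^{t_1}$ and $e^{t_2}$. The other $j-1$ segments are called *inner*.

For an ancestor $w$ of $x$ we have $d_T(x,w)=S_x(\ell)-S_x(\ln w)$. Substituting this and $\rho=\mu\nu$ gives the identity

$$
\operatorname{wt}(\pi)=z^{D_0}\,(2ze^\beta)^j\,e^{\nu[R_x(t_1)+R_y(t_2)]}\prod_{\text{inner tops }w}w^{-2\rho}\prod_{\text{legs}}\omega .\tag{13}
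$$

Sums of (13) are estimated on the events of Lemmas 1–3. There are $O(\ell)$ choices for each of $t_1$ and $t_2$. The sum over any one leg is at most $\ell^2$. The sum over an inner top converges because $2\rho>1$.

### 4.3 The structure of the shortest paths

**Lemma 6.** *W.v.h.p. every shortest $x$–$y$ path with $j\ge1$ shortcuts has the following properties.*

*(a) $j\le2$, and all its legs are regular.*

*(b) If $j=1$, then $t_1+t_2=t_*+O(\ell^{0.9})$. If $j=2$, then $t_1$ and $t_2$ both equal $t_*+O(\ell^{0.9})$.*

*(c) All its tops are at most $N^{1-\delta}$, and all its legs are longer than $m$.*

*(d) Let $U_i$ be an end of one of its shortcuts, and let $r$ be the ancestor at distance $m$ from $U_i$. Then $T_r$ contains neither $x$, nor $y$, nor any $U_{i'}$ with $i'\ne i$.*

*Proof.* By Lemma 4 and (12), w.v.h.p. no shortest path belongs to a given family of total weight at most $z^D\exp(-c\ell^{0.7})$. I call such a family *negligible*.

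*Step 1: at most two shortcuts.* Let $\varepsilon=\mu z/20$. Call an inner segment *central* if its top is at most $N^\varepsilon$ and both its legs have length at least $\mu z\ell/2$.

A shortest path has at most one central segment. Indeed, its part between two central tops would have length at least $\mu z\ell$. By Lemma 1(a), the tree distance of these tops is at most $12\varepsilon\ell+2\sqrt\ell$, which is smaller.

By Lemma 1(b),(c), the sum of $w^{-2\rho}\omega(w,u)\omega(w,u')$ over the non-central segments is at most

$$
\ell^4\sum_{w>N^\varepsilon}w^{-2\rho}+C\ell^4e^{-c\ell}\le N^{-2\eta},\tag{14}
$$

if $\eta$ is small enough and $N$ is large. Since $e^\beta\le N^\eta$, each non-central segment, together with one shortcut, contributes a factor at most $2N^{-\eta}$ to the sum of (13).

Consequently the routes with $n$ non-central inner segments and at most one central segment have total weight at most

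$$
z^De^{O(\ell^{0.6})}(n+2)(2N^{-\eta})^n .
$$

The union of these families over $n\ge1$ is negligible. Thus $j\le2$.

*Step 2: regularity and length.* The routes with $j\le2$ have total weight at most $z^De^{O(\ell^{0.6})}$. Those with an irregular leg are negligible by Lemma 3, which proves (a). Those with an inner top above $\exp(\ell^{0.9})$ are negligible because $2\rho>1$.

By (12), w.v.h.p. no route with $j\le2$ and length at most $D-\ell^{0.7}$ is present. A shortest path with a shortcut therefore has length $D+O(\ell^{0.7})$. On the other hand, (R1) and Lemma 2(a) give

$$
|\pi|=\mu(1+z)(2\ell-t_1-t_2)+2(j-1)\mu z\ell+O(\ell^{0.9}).\tag{15}
$$

*Step 3: the position of the tops.* The routes with $j=1$ have total weight at most $z^De^{-|\beta|+O(\ell^{0.6})}$. They are negligible unless $|\beta|\le\ell^{0.7}$, and in that case (15) gives $t_1+t_2=t_*+O(\ell^{0.9})$.

For $j=2$, (15) gives $t_1+t_2=2t_*+O(\ell^{0.9})$. The inner top has depth $O(\ell^{0.9})$. So the first shortcut also yields a present one-shortcut route from $x$ to the root, of length

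$$
\mu(1+z)(\ell-t_1)+\mu z\ell+O(\ell^{0.9}).
$$

All one-shortcut routes from $x$ to the root have total weight at most

$$
\frac{2k}{N^2}\,Z_1(z)\sum_{w\text{ ancestor of }x}z^{d_T(x,w)}Z_w(z)\le z^{D/2}e^{O(\ell^{0.6})}.
$$

The argument for (12) shows that w.v.h.p. none of length at most $D/2-\ell^{0.7}$ is present. Hence $t_1\le t_*+O(\ell^{0.9})$, and likewise for $t_2$. This proves (b). Part (c) follows from $t_*\le(1-2\delta)\ell$, Step 2 and (R1).

*Step 4: isolation.* By (R3) and Lemma 1(a), $r=N^{1-o(1)}$ and $|T_r|=N^{o(1)}$. The other end of the segment through $r$ lies outside $T_r$, since the top is a proper ancestor of $r$. Every other segment avoids $r$ and has a top older than $r$, so it avoids $T_r$. This settles $x$, $y$ and the ends of the shortcuts on the path.

Given the $j$ shortcuts that realize a route, the remaining shortcuts are still independent and uniform. One of them ends in one of the at most four clusters $T_r$ with probability at most $kN^{-1+o(1)}\le N^{-\delta}$. This extra factor multiplies the right side of (12), which is at most $e^{O(\ell^{0.6})}$ for the routes and lengths in question. This proves (d). ∎

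### 4.4 Distribution of the number of shortcuts

**Theorem 1.** *Fix $\alpha\in[0,1)$. There is $\eta>0$ such that the following holds when $1\le k\le N^{\kappa+\eta}$ and $\theta_N\to\theta\in[-\infty,\infty]$. With probability tending to one, all shortest $x$–$y$ paths contain the same number $J_N$ of shortcuts, and*

$$
J_N\ \xrightarrow{d}\ J=\#\{i:\lambda_i>-\theta\},
$$

*where $(\lambda_1,\lambda_2)$ has density (3). If $\theta$ is finite, then jointly with this*

$$
\frac{d_T(x,y)-d_G(x,y)}{\sqrt{\mu\Delta\ln N}}\ \xrightarrow{d}\ (\lambda_1+\theta)_++(\lambda_2+\theta)_+ .
$$

*Proof.* For $j=1,2$, let $M_j'$ be $j\beta/\nu$ plus the supremum of $R_x(t_1)+R_y(t_2)$ over the pairs allowed by Lemma 6(b). By Lemma 2(b), $M_j'=M_j+o_{\mathbb P}(\sqrt\ell)$.

By (13), the routes with $j$ shortcuts and such tops have total weight at most $\ell^{C}z^{D_0-M_j'}$. By (12), with probability tending to one, none of them of length at most $D_0-M_j'-\ell^{1/4}$ is present. So if some shortest path has $j$ shortcuts, then

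$$
d_T(x,y)-d_G(x,y)\le M_j+o_{\mathbb P}(\sqrt\ell).
$$

This also holds trivially for $j=0$. Together with Lemma 5, it shows that the saving is $\max_jM_j+o_{\mathbb P}(\sqrt\ell)$. It also shows that the number of shortcuts on any shortest path maximizes $M_j$ up to the same error.

If $\theta=\pm\infty$, then $M_j=j\beta/\nu+O_{\mathbb P}(\sqrt\ell)$, and the maximizer is $2$ or $0$ respectively. If $\theta$ is finite, then $t_*\sim\Delta\ell$. Lemma 2(b), Brownian scaling and (9) give

$$
\frac{(M_0,M_1,M_2)}{\sqrt{\mu\Delta\ell}}\ \xrightarrow{d}\ (0,\ \theta+\lambda_1,\ 2\theta+\lambda_1+\lambda_2).
$$

The successive differences of the limit are $\theta+\lambda_1>\theta+\lambda_2$, and almost surely neither vanishes. The maximizer is therefore unique and equals $J$. ∎

The mean eigenvalue density of (3) is $(1+\lambda^2)\varphi(\lambda)$. Hence

$$
\mathbb EJ=2\Phi(\theta)-\theta\varphi(\theta),\tag{16}
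$$

which increases strictly from $0$ at $\theta=-\infty$ to $2$ at $\theta=+\infty$.

## 5 Discussion

Each shortcut on a path brings two legs with it. I first calculate how many edges of in-degree $q$ a leg contains, and then deduce the conditional betweenness.

### 5.1 Master equation for the in-degrees along a leg

Define

$$
b_q(s)=\frac{\rho(s)}{\rho(s)+f_q}\prod_{i<q}\frac{f_i}{\rho(s)+f_i},\qquad g_q(s)=\frac{\mu s}{f_q}+\Bigl(\frac{\alpha}{\rho(s)}-s\Bigr)b_q(s).\tag{17}
$$

In the tree with $n$ vertices, root included, let

$$
A_n(q)=\mathbb E\sum_{w:\,q_w=q}s^{d_T(1,w)}Z_w(s),\qquad B_n(q)=\mathbb E\sum_{w:\,q_w=q}s^{d_T(1,w)},\qquad\bar Z_n=\mathbb EZ_1(s).
$$

These are polynomials in $s$. Take the tree together with a uniform vertex, and condition the pair on that vertex having depth $h$. The expected number of its ancestors with in-degree $q$ is then

$$
\psi(n,h)=\frac{[s^h]A_n(q)}{[s^h]\bar Z_n}.
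$$

**Lemma 7.**

*(a) At $s=1$, $A_n(q)/n\to g_q(1)$ and $B_n(q)/n\to b_q(1)$.*

*(b) $g_q(z)\ge b_q(z)>0$.*

*(c) If $n\to\infty$ and $h/(\mu\ln n)\to z$, then $\psi(n,h)\to g_q(z)$.*

*Proof.* Write $\partial F_n=(n-\alpha)(F_{n+1}-F_n)$ and $V_n=\rho(s)\bar Z_n-\alpha$. By (8), $\partial\bar Z_n=V_n$ and $\partial V_n=\rho(s)V_n$, with $V_1=\mu s$. So, uniformly for bounded complex $s$,

$$
V_n=\frac{\Gamma(\mu)}{\Gamma(\mu s)}\,n^{\rho(s)}\bigl(1+O(1/n)\bigr).
$$

A new vertex attached to $w$ raises $q_w$ by one and $Z_w(s)$ by $s$. Separating this case from the rest of (8) gives a depth-weighted analogue of the master equation of [1]:

$$
\begin{aligned}
\partial B_n(q)&=-f_qB_n(q)+f_{q-1}B_n(q-1)+\mathbf 1_{q=0}V_n,\\
\partial A_n(q)&=(\rho(s)-f_q)A_n(q)-(\alpha+sf_q)B_n(q)\\
&\qquad+f_{q-1}[A_n(q-1)+sB_n(q-1)]+\mathbf 1_{q=0}V_n .
\end{aligned}\tag{18}
$$

Terms with index $-1$ are zero. A particular solution is

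$$
B_n(q)=b_q(s)V_n/\rho(s),\qquad A_n(q)=g_q(s)V_n/\rho(s).
$$

This follows by substitution from the two identities

$$
(\rho(s)+f_q)b_q=f_{q-1}b_{q-1}+\rho(s)\mathbf 1_{q=0},\qquad f_q(g_q+sb_q)=\mu s+\alpha f_qb_q/\rho(s).
$$

Variation of constants gives the following bound. If $\partial F_n=aF_n+O(n^\gamma)$, with $a$ bounded and $\gamma\ge\operatorname{Re}a+c$, then $F_n=O(n^\gamma)$. The homogeneous part of (18) is triangular, with diagonal entries $-f_i$ and $\rho(s)-f_i$, and $f_i\ge\mu$. Therefore, uniformly in a small complex neighbourhood of $z$ or of $1$, the true solution differs from the particular one by $O(n^{\operatorname{Re}\rho(s)-\mu/2})$. This proves (a). It also proves (b), since $A_n(q)\ge B_n(q)$ at $s=z$.

For (c), apply Cauchy's formula on the circle $s=\zeta e^{i\tau}$, where $\zeta=h/(\mu\ln n)$. Outside a fixed small arc around $\tau=0$ we have $\operatorname{Re}\rho(s)\le\rho(\zeta)-c$, where we may take $c<\rho/2$. On that part of the circle the same bound shows that $\bar Z_n$, $B_n(q)$ and $A_n(q)$ are $O(n^{\rho(\zeta)-c})$. On the arc,

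$$
n^{\rho(s)}e^{-ih\tau}=n^{\rho(\zeta)}\exp\bigl(h(e^{i\tau}-1-i\tau)\bigr).
$$

Rescaling $\tau$ by $\sqrt h$ and using dominated convergence gives

$$
[s^h]A_n(q)=\frac{\zeta^{-h}n^{\rho(\zeta)}}{\sqrt{2\pi h}}\Bigl(\frac{\Gamma(\mu)\,g_q(z)}{\rho\,\Gamma(\mu z)}+o(1)\Bigr).
$$

Since $\bar Z_n=(V_n+\alpha)/\rho(s)$ on the arc, the same formula without the factor $g_q(z)$ holds for $[s^h]\bar Z_n$. ∎

### 5.2 Conditional expectation of edge betweenness

Note that $b_q(1)$ is the limiting in-degree distribution, and that $g_q(1)/b_q(1)=\mu/(f_qb_q(1))-\mu$ is the tree value (1).

**Theorem 2.** *Under the assumptions of Theorem 1, for every fixed $q\ge0$,*

$$
\lim_{N\to\infty}\mathbb E_{N,k}[\Lambda\mid q]=\mathbb E_\infty[\Lambda\mid q]+\bigl(2\Phi(\theta)-\theta\varphi(\theta)\bigr)\frac{g_q(z)}{b_q(1)} .\tag{19}
$$

*The bracket is read as $0$ at $\theta=-\infty$ and as $2$ at $\theta=+\infty$. In particular, the limit equals the tree value if and only if $\theta=-\infty$.*

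*Proof.* Let $H$ be the number of edges $e_v$ with $q_v=q$ on a shortest $x$–$y$ path, averaged over all such paths. Then $\mathbb EH=2N^{-2}\,\mathbb E\sum_{v\ge2:\,q_v=q}L_{e_v}$. By Lemma 7(a) and (16), it suffices to show that

$$
\mathbb EH\to2g_q(1)+2g_q(z)\,\mathbb EJ .
$$

*Decomposition of $H$.* Let $K_x$ count the ancestors of $x$, other than the root, that have in-degree $q$. The root has in-degree $q$ with vanishing probability by Lemma 2(d). So Lemma 7(a) gives $\mathbb EK_x\to g_q(1)$.

For $1\le i\le2k$, let $\chi_i$ be the fraction of shortest $x$–$y$ paths that use the shortcut to which $U_i$ belongs. Call $i$ *isolated* if the following hold:

- $U_i$ has an ancestor $r$ at distance $m$;
- $\bigl|\mu z\ln|T_r|-m\bigr|\le2\ell^{0.85}$;
- $T_r$ contains none of $x$, $y$ and $U_{i'}$, $i'\ne i$.

For such $i$, let $\xi_i$ count the vertices of in-degree $q$ on $[r,U_i]$, both ends included.

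By Lemmas 2(a) and 6(c), w.v.h.p. every shortest path climbs from both $x$ and $y$ to labels at most $N^{1-\delta}$. By Lemma 2(d), these two climbs contribute exactly $K_x+K_y$. All remaining tree edges of the path lie on legs. By Lemma 6, (R2), (R3) and Lemma 1(a), w.v.h.p. every $i$ with $\chi_i>0$ is isolated, and

$$
H=K_x+K_y+\sum_{i\text{ isolated}}\chi_i\xi_i .\tag{20}
$$

Each of $H$, $K_x$, $K_y$ and $\sum_i\chi_i$ is always at most $2D_0$. Moreover $\xi_i\le m+1$, and $\mathbb ED_0^2=O(\ell^2)$ by Section A.2. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to all the expectations involved.

Outside that event, $\sum_{i\text{ isolated}}\chi_i$ is twice the average number of shortcuts on a shortest path, and so is at most $4$. Theorem 1 therefore gives

$$
\mathbb E\sum_{i\text{ isolated}}\chi_i\to2\,\mathbb EJ .\tag{21}
$$

*Resampling one cluster.* Fix $i$. On the event that $r$ exists, condition on $x$, $y$, all $U_{i'}$ with $i'\ne i$, the vertex set of $T_r$, and all tree edges not inside $T_r$. These data determine whether $i$ is isolated.

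If $i$ is isolated, they also determine $\chi_i$. Indeed, $T_r$ is then joined to the rest of $G$ only by $e_r$ and by the shortcut at $U_i$. An $x$–$y$ path can cross it only along $[r,U_i]$, and this path has length $m$ whatever the shape of the cluster.

By (C2), the conditional law of $(T_r,U_i)$ is that of the model with $|T_r|$ vertices and a uniform vertex, conditioned on that vertex having depth $m$. So the conditional mean of $\xi_i$ is $\psi(|T_r|,m)$. By Lemma 7(c) this equals $g_q(z)+o(1)$, uniformly over the sizes that isolation permits. Hence

$$
\mathbb E\sum_{i\text{ isolated}}\chi_i\xi_i=(g_q(z)+o(1))\,\mathbb E\sum_{i\text{ isolated}}\chi_i .
$$

Together with (20) and (21), this completes the proof. ∎

Table 1 lists the constants for the four parameter values simulated in [1]. The last column is the limit (19) for $q=0$ and $\theta=+\infty$. The tree formula predicts $1$ in every row.

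| $\alpha$ | $z$ | $\kappa$ | $\sigma$ | mean $\Lambda$ at $q=0$, $\theta=+\infty$ |
|---|---|---|---|---|
| $0$ | 0.5671 | 0.8657 | 0.48 | 2.45 |
| $1/3$ | 0.4047 | 0.7938 | 0.56 | 2.58 |
| $1/2$ | 0.2785 | 0.7215 | 0.60 | 2.68 |
| $2/3$ | 0.1200 | 0.5866 | 0.57 | 2.81 |

*Table 1. Position and width of the window, and the size of the correction.*

### 5.3 Performance of the mean field strategy

The mean field strategy of [1] makes capacity proportional to betweenness. Suppose that it is applied with the shortcuts neglected, so that $e_v$ receives capacity $|T_v|(N-|T_v|)$. Let the shortcuts have unlimited capacity.

Every unordered pair of vertices has a demand of one unit, which may be served in part and split arbitrarily among its shortest paths in $G$. Let $Q_N$ be the largest fraction of the total demand that can be carried. Without shortcuts $Q_N=1$.

**Theorem 3.** *Fix $\alpha\in[0,1)$. If $1\le k=o(N/\ln N)$ and $\theta_N\to\theta\in[-\infty,\infty]$, then*

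$$
\mathbb EQ_N\to\mathbb P(\lambda_1\le-\theta)=\Phi(-\theta)^2+\theta\varphi(\theta)\Phi(-\theta)-\varphi(\theta)^2 .
$$

*The limit is $1$ at $\theta=-\infty$ and $0$ at $\theta=+\infty$. It is unchanged if all capacities are multiplied by a constant greater than one.*

*Proof.* All pairs with $d_G=d_T$ can be served simultaneously along their tree paths. At most $2kN$ pairs contain an end of a shortcut. For any remaining pair, every shortest path uses a tree edge incident to some $U_i$.

The tree edges at a vertex $u$ have total capacity at most $2N|T_u|$, and $\mathbb E|T_{U_i}|=\mathbb ES_x(\ell)=O(\ell)$. Hence

$$
\mathbb EQ_N=\mathbb P\bigl(d_G(x,y)=d_T(x,y)\bigr)+O(k\ell/N).
$$

A constant factor in the capacities affects only the error term.

For $k\le N^{\kappa+\eta}$, the probability tends to $\mathbb P(J=0)$ by Theorem 1. It is nonincreasing in $k$, so the limit $0$ extends to larger $k$. Finally, (3) gives $\mathbb P(\lambda_1\le s)=\Phi(s)[\Phi(s)-s\varphi(s)]-\varphi(s)^2$. ∎

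## 6 Conclusions

The conditional mean betweenness of [1] remains asymptotically correct after $N^{\kappa-\varepsilon}$ uniformly random shortcuts are added to the tree, for every $\varepsilon>0$. It is already incorrect at $N^{\kappa}$ shortcuts, so the exponent cannot be improved. The transition takes place in a window of width $\sqrt{\ln N}$ in $\ln k$. There the number of shortcuts on a shortest path, the distance they save, the corrected betweenness and the performance of the mean field strategy are all determined by the spectrum of one $2\times2$ GUE matrix.

Throughout the transition almost every edge remains a bridge and keeps its betweenness. The additional load falls on a vanishing fraction of the edges, so the limiting distribution of betweenness does not reveal it.

Unlike the finite-size formulas of [1], these results are only asymptotic. I have also not determined the conditional mean betweenness for $k>N^{\kappa+\eta}$.

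## Appendix: Mathematical proofs of the applied estimates

### A.1 Proof of Lemma 1

I use the factorial moments familiar from Pólya urns. Fix $s\in(0,1]$ and let $Y=Z_w(s)-\alpha/\rho(s)$. This process starts at time $w$ from $Y_0=\mu s/\rho(s)\in(0,1]$. Its increments lie in $[0,1]$ and have conditional mean $\rho(s)Y/(n-\alpha)$.

Let $\gamma$ be a positive integer, or let $-Y_0<\gamma<0$. The function $(Y)_\gamma$ is convex on $[Y_0,\infty)$; in the second case it is log-convex. It also satisfies $(Y+1)_\gamma-(Y)_\gamma=\gamma(Y)_\gamma/Y$. Bounding it by its chord shows that each step multiplies $\mathbb E(Y)_\gamma$ by at most $1+\gamma\rho(s)/(n-\alpha)$. So at time $N$

$$
\mathbb E(Y)_\gamma\le C^{|\gamma|}(Y_0)_\gamma\,(N/w)^{\gamma\rho(s)} .
$$

Taking $w=1$, $s=z$ and $\gamma=-Y_0/2$ gives (d) by Markov's inequality.

Now take $\gamma=\lceil\ell\rceil$. Then $\mathbb EZ_w(s)^\gamma\le(C\gamma(N/w)^{\rho(s)})^\gamma$. By (C2), the same bound holds conditionally on $|T_w|$, with $|T_w|$ in place of $N/w$. Apply Markov's inequality and a union bound over $w$ and $s\in\{1/\gamma,2/\gamma,\dots,1\}$. Rounding $s$ up to this grid costs a factor at most $e$. Hence w.v.h.p., for all $w$,

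$$
Z_w(s)\le\ell^2\min\{N/w,|T_w|\}^{\rho(s)}\qquad\text{for all }s\in(0,1].\tag{22}
$$

The values $s=1$ and $s=z$ give the first part of (a), and (b).

Let $t=\ln(N/w)$ and $|\tau|\le\min(\nu,1/2)$. By (22) at $s=ze^\tau$,

$$
\sum_u\omega(w,u)\,e^{\tau(d_T(w,u)-\mu zt)}\le\ell^2e^{\mu zt(e^\tau-1-\tau)}\le\ell^2e^{t\tau^2}.
$$

The choice $\tau=\pm\min(\nu,1/2)\,a/(a+t)$ gives (c).

Finally, (8) at $s=2$, used up to time $w$, gives $\mathbb E\,2^{d_T(1,w)}\le Cw^2$. The depth bound in (a) therefore fails with probability at most $C2^{-\sqrt\ell}\sum_ww^{2-6\ln2}=O(2^{-\sqrt\ell})$. ∎

### A.2 Proof of Lemma 2

I use the redirection construction of Krapivsky and Redner [17]. Each $v\ge2$ independently picks a *template* among the older vertices, where the root has weight $\mu$ and every other vertex has weight $1$. If the template is the root, $v$ attaches to it. Otherwise $v$ attaches to the template with probability $\mu$, and to the parent of the template with probability $\alpha$. This generates $T$.

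Given $x$, the chain of successive templates from $x$ visits the labels $2\le i<x$ independently, with probabilities $1/(i-\alpha)$. All ancestors of $x$ lie on this chain. A visited label is an ancestor exactly when the step into it was not redirected. Thus the labels $2\le i<x$ are ancestors of $x$ independently, with probabilities $\mu/(i-\alpha)$.

In particular $\mathbb ES_x(\ell)^2=O(\ell^2)$. Since $\mathbb P(\ln(N/x)>a)\le e^{-a}$, Bernstein's inequality at integer $t$ and the monotonicity of $S_x$ give the first part of (a). The invariance principle for bounded independent summands gives (b) for a single line.

The chains from $x$ and $y$ can be coupled with two independent chains down to the largest label $w_0$ that both visit. We have

$$
\mathbb P(w_0\ge n)\le\sum_{n\le i\le N}\Bigl(\frac1N+\frac1{i-\alpha}\Bigr)^2\le\frac Cn .
$$

Moreover $x\wedge y\le w_0$, and $S_x,S_y$ differ from their independent versions by at most $w_0$. This completes (a) and (b).

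For (c), independence shows that w.v.h.p. $x$ has an ancestor with label in $(e^t,\exp(t+\ell^{0.1})]$. Given $T$, a vertex $w$ is an ancestor of $x$ with probability $|T_w|/N$. So some ancestor has $|T_w|\le\varepsilon N/w$ with probability at most $\varepsilon(1+\ell)$. Taking $\varepsilon=\exp(-\ell^{0.1})$ and using Lemma 1(a) gives the size estimate. The event $x(t)=w$ depends on $T_w$ only through its vertex set, so (C2) gives the conditional law.

For (d), each vertex $n+1>v$ attaches to $v$ with conditional probability at least $\mu/n$. Hence $\mathbb E\,2^{-q_v}\le(v/N)^{\mu/2}$, and

$$
\mathbb P(q_v=q)\le2^q(v/N)^{\mu/2}.\tag{23}
$$

On the event (22), the expected number of ancestors violating (d) is at most

$$
C\ell^2\sum_{v\le N^{1-\delta}}v^{-1}(v/N)^{\mu/2}\le N^{-c}.\qquad∎
$$

### A.3 Proof of Lemma 3

Let $\mathcal E$ be the event that (22) holds for all $w$. On $\mathcal E$, the legs from $w$ that violate (R1) have total weight at most $\exp(-c\ell^{0.8})$, by Lemma 1(c).

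A leg $(w,u)$ that violates (R2) or (R3) contains a vertex $v$ for which one of the following holds:

1. $d_T(v,u)=m$ and $|\mu z\ln(N/v)-m|>\ell^{0.85}$;
2. $|T_v|<(N/v)\exp(-\ell^{0.85})$;
3. $d_T(v,u)>m$ and $q_v=q$.

Let $F_v$ be the total weight of such legs $(v,u)$ if (22) holds at $v$, and let $F_v=0$ otherwise. It depends on the labelled cluster $T_v$ alone. Note that parts (b) and (c) of Lemma 1 at $v$ follow from (22) at $v$.

Case 1 contributes at most $\exp(-c\ell^{0.8})$ by Lemma 1(c), because a deviation $a$ from $m$ implies $\ln(N/v)\le C(a+m)$. Case 2 contributes at most $\ell^2\exp(-\rho\ell^{0.85})$ by Lemma 1(b).

In case 3, if $\mu z\ln(N/v)\le m/2$, then Lemma 1(c) bounds the contribution by $e^{-cm}$. Otherwise the contribution is at most $\ell^2\mathbf 1_{q_v=q}$, whose mean is at most $e^{-cm}$ by (23). Altogether $\mathbb EF_v\le\exp(-c\ell^{0.8})$, uniformly in $v$.

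On $\mathcal E$,

$$
I_w\le\exp(-c\ell^{0.8})+\sum_{v\in T_w}z^{d_T(w,v)}(w/v)^\rho F_v .
$$

By (C1), $F_v$ is independent of the tree on $\{1,\dots,v\}$. By (8), for $v>w$,

$$
\mathbb E\bigl[z^{d_T(w,v)}\mathbf 1_{v\in T_w}\bigr]\le Cv^{-1}(v/w)^\rho .
$$

Summing over $v$ costs a factor $O(\ell)$. So $\mathbb E[I_w\mathbf 1_{\mathcal E}]\le\exp(-c\ell^{0.8})$, with a smaller $c$.

On $\mathcal E$, the conditional probability that $w$ is an ancestor of $x$ or $y$ is at most $2\ell^2/w$. Also $w^{-2\rho}\le1/w$. The sum in the lemma, restricted to $\mathcal E$, therefore has mean at most $C\ell^3\exp(-c\ell^{0.8})$. Markov's inequality completes the proof. ∎
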